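# A short convergence proof for Euler-sphere continuation along regular solution curves

Claude

*Autonomous unpublished manuscript*

**Abstract** Yu, Yu and Dong introduced a continuation method whose corrector works on a sphere. Their convergence theorem states that, for small steplengths $h$, the computed polygon follows a regular solution arc of finite length with error $O(h^2)$ when both are parameterized by arclength. We give a short, self-contained proof. The residual controls the normal part of the error, and the tangential part has derivative $O(h^2)$ because both curves have unit speed. No nearest points on the curve and no comparison of arcs with chords are needed. The proof holds for $C^2$ maps and includes the steplength adaptation. It allows any positive number of Newton iterations per step, with or without the usual line search or trust region control.

**Keywords** Parameterized nonlinear equations · Continuation method · Sphere corrector · Newton's method

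**Mathematics Subject Classification** 65H10 · 65H20

## 1 Introduction

The solutions of a nonlinear system with one parameter,

$$F(u)=0,\qquad u\in\mathbf R^{n+1},$$

typically form curves, and a continuation method replaces one of these curves by a polygon. We are concerned with the error of this replacement, under the following assumptions:

- $F:\mathbf R^{n+1}\to\mathbf R^n$ is of class $C^2$;
- zero is a regular value of $F$;
- a point $u_0$ with $F(u_0)=0$ is given.

On the open set $\Omega$ where $F'$ has rank $n$, let $\zeta(u)$ be the unit vector in $\ker F'(u)$ for which the determinant of

$$A(u)=\begin{pmatrix}F'(u)\\ \zeta(u)^\top\end{pmatrix}$$

has a prescribed sign. The field $\zeta$ is $C^1$, being the normalized vector of signed maximal minors of $F'$. The solution curve, parameterized by arclength, is the $C^2$ curve defined by

$$c'(s)=\zeta(c(s)),\qquad c(0)=u_0 .$$

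It exists for all $s$, since it moves with unit speed in the closed set $F^{-1}(0)\subset\Omega$.

From a computed point $u$, the Euler predictor moves to $v=u+h\zeta(u)$. Two kinds of corrector are relevant here.

1. **Classical correctors.** These seek a zero of $F$ on a hyperplane through $v$ [4], or the zero nearest to $v$. Allgower and Georg [1, Chapter 5] prove second-order convergence of the polygon for an Euler–Newton method. Musin [5] gives explicit bounds at the nodes when the branch is a graph over the parameter. He also briefly shows that the plane corrector passes folds, advancing by $h+O(h^2)$ per step. Summed over all steps, that estimate fixes the position along the curve only to $O(h)$.

2. **Sphere corrector.** Yu, Yu and Dong [8] seek a zero on the sphere with diameter $[u,v]$. Their main result [8, Theorem 1] bounds three quantities by $O(h^2)$: the residual at the nodes, the residual along the polygon, and the distance between polygon and curve at equal arclength.

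The third bound is the hardest. Its proof in [8] follows the pattern of [1]. Each node is projected to its nearest point on the curve. The arcs between these projections are compared with their chords, and the chords with the computed edges, both to third order. The discrepancies are then summed, and the result is interpolated between the nodes.

We replace all of these steps by one differentiation. If $c_p$ is the polygon and $e=c_p-c$, then

$$(c'^\top e)'=c''^\top e-\tfrac12\|e'\|^2 .$$

The first term on the right involves only the normal part of $e$, which the residual controls. The second is a square. Hence crude bounds $e,e'=O(h)$ improve to $e=O(h^2)$. The intersection lemma [8, Lemma 1] and the notion of granularity are not needed either.

The ingredients are classical. Our estimate for the corrector is the usual Newton–Mysovskii argument [7], with one row rescaled. That a small change of direction costs only second order in length underlies the chord approximation of arclength [3], and the linearized unit-speed constraint is standard for inextensible curves [2]. Our contribution is to apply the unit-speed relation directly to the continuation error, which we have not seen done elsewhere.

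Section 2 contains the algorithm and the complete proof. Section 3 gives two examples that mark the limits of the theorem.

## 2 Convergence of the sphere corrector

The sphere with diameter $[u,v]$ has the equation $(w-u)^\top(w-v)=0$. The corrector system of [8] is therefore

$$M(w)=\begin{pmatrix}F(w)\\ (w-u)^\top(w-v)\end{pmatrix}=0. \tag{1}$$

**Algorithm 1** (Euler-sphere predictor-corrector method [8])

*Input:* the point $u=u_0$, a tolerance $\varepsilon>0$, a maximal steplength $h_{\max}$, an initial steplength $h=h_0\in(0,h_{\max}]$, and positive integers $T,L$.

*Repeat:*

- *Predictor.* Put $v=u+h\zeta(u)$.
- *Corrector.* Apply a suitable iterative method to (1), starting from $v$. If it succeeds, returning $w$ with $\|F(w)\|\le\varepsilon$, take $w$ as the next node $u$.
- *Adaptation.* After a success within $T$ iterations, replace $h$ by $\min(Lh,h_{\max})$. After a failure, replace $h$ by $h/L$.

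The corrector is understood to perform at least one iteration. Without this convention the theorem is false (Example 2).

Fix $s_{\max}>0$ and let $\Gamma=c([0,s_{\max}])$. Choose $\rho>0$ so that the compact set $U=\{u:\operatorname{dist}(u,\Gamma)\le\rho\}$ lies in $\Omega$. Then $F'$, $F''$, $\zeta'$ and $A^{-1}$ are bounded on $U$, and $c''=\zeta'(c)c'$ is bounded on $[0,s_{\max}]$. Norms are Euclidean, and *the constant in every $O(\cdot)$ depends only on these bounds and on $s_{\max}$*. We always take $h\le\min(1,\rho/4)$. Each Taylor expansion below takes place in a ball of radius $4h$ centered on $\Gamma$, hence in $U$.

We first examine a single step.

**Lemma 1** *Let $h$ be sufficiently small, $\operatorname{dist}(u,\Gamma)\le h$ and $\|F(u)\|\le h^2$. Then the Newton iterates*

$$w_0=v=u+h\zeta(u),\qquad w_{j+1}=w_j+d_j,\qquad d_j=-M'(w_j)^{-1}M(w_j)$$

*converge to a zero $w_*$ of $M$, and each of the points $w=w_1,w_2,\dots$ and $w=w_*$ satisfies*

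$$w-v=O(h^2),\qquad \|F(w)\|\le h^2. \tag{2}$$

*Moreover, $d_j=O(h^2)$ and $\|M(w_{j+1})\|\le O(h)\|M(w_j)\|$ for all $j$.*

*Proof* The last row of $M'(w)$ is $h\zeta(u)^\top+2(w-v)^\top$. On the ball $B=\{w:\|w-v\|\le h^{3/2}\}$ we thus have

$$M'(w)=\begin{pmatrix}I_n&0\\0&h\end{pmatrix}\bigl(A(u)+O(h^{1/2})\bigr), \tag{3}$$

and the second factor has a uniformly bounded inverse for small $h$. As long as the iterates stay in $B$, (3) and Taylor's formula give

$$d_j=O\bigl(\|M(w_j)\|/h\bigr),\qquad M(w_{j+1})=O\bigl(\|d_j\|^2\bigr). \tag{4}$$

The first step does not lose the factor $h$, because the last component of $M(v)$ is zero. Since $F'(u)\zeta(u)=0$, we have $F(v)=F(u)+O(h^2)=O(h^2)$, and so $d_0=O(h^2)$. Hence, for some constant $K$,

$$\|d_0\|\le Kh^2,\qquad \|d_{j+1}\|\le K\|d_j\|^2/h .$$

If $K^2h\le1/4$, induction gives $\|d_j\|\le2^{-j}Kh^2$ and $\|w_{j+1}-v\|\le2Kh^2\le h^{3/2}$. So the iterates do stay in $B$, and they converge.

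By (4), $\|M(w_{j+1})\|=O(4^{-j}h^4)$. This tends to zero and is at most $h^2$ for small $h$, which proves $M(w_*)=0$ and (2). Finally, (4) also gives $\|M(w_{j+1})\|\le O(h^2)\|d_j\|\le O(h)\|M(w_j)\|$. □

The scaling in (3) matters. In [8], $\|M'(v)^{-1}\|$ is treated as bounded, but it is at least $1/h$, since the last row of $M'(v)$ has norm $h$.

The word "suitable" is not defined in [8], which names Newton's method and its line search and trust region versions as examples and carries out the proof for Newton steps. We make it precise as follows.

**Definition 1** The following correctors are called *suitable*.

(a) Newton's method, stopped at any iterate $w_j$, $j\ge1$, that meets the tolerance, or carried to its limit.

(b) The same method with the usual line search or trust region control. This means that the full Newton step is tried first, and is accepted if it reduces $\|M\|$ by a prescribed factor. A trust region starts with radius at least a fixed multiple of $h$, tries the full step whenever it fits, and does not shrink after such a reduction.

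(c) Any method that, in the situation of Lemma 1, converges to $w_*$ and is run until it meets the tolerance and $\|w-w_*\|\le\theta\|v-w_*\|$. Here $\theta\in(0,1)$ is a fixed number with $2K\theta\sup_U\|F'\|\le1$, and $K$ is the constant in the proof above.

The Armijo test with parameter below $1/2$ and the trust region ratio test for $\frac12\|M\|^2$ [6, Chapter 11] have the form required in (b), because the linear model of $M$ vanishes at the full step.

*In the situation of Lemma 1, every suitable corrector succeeds and returns a point satisfying (2).* For (a) this is the lemma. For (b), the last assertion of the lemma shows that for small $h$ every full step fits and is accepted, so the iterates are those of (a). For (c), we have $\|w-v\|\le4Kh^2$ and $\|F(w)\|\le\sup_U\|F'\|\cdot 2K\theta h^2\le h^2$.

We can now prove the theorem of Yu, Yu and Dong.

**Theorem 1** *Let $F:\mathbf R^{n+1}\to\mathbf R^n$ be $C^2$ with zero as a regular value, let $F(u_0)=0$, and let $s_{\max}>0$. Let $u_0,u_1,\dots$ be the nodes produced by Algorithm 1 with a suitable corrector, and let $c_p$ be the polygon through them, parameterized by arclength from $u_0$.*

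*There are constants $C,h_*>0$, independent of $\varepsilon$, $T$ and $L$, with the following property. If $0<h_0\le h_{\max}\le h_*$, the polygon reaches length $s_{\max}$ after a finite number $N$ of steps, and with $h$ the largest steplength used in these steps,*

(i) $\|F(u_i)\|\le h^2$ *for* $0\le i\le N$;

(ii) $\|F(c_p(s))\|\le Ch^2$ *for* $0\le s\le s_{\max}$;

(iii) $\|c_p(s)-c(s)\|\le Ch^2$ *for* $0\le s\le s_{\max}$.

*Proof* Let $s_i$ be the length of the polygon up to $u_i$, let $h_i$ be the steplength first tried at $u_i$, and put $e=c_p-c$. We argue by induction on $k$. Suppose that $u_0,\dots,u_k$ have been produced, that $s_k<s_{\max}$, and that

$$h_0\le\dots\le h_k,\qquad \|F(u_i)\|\le h_i^2,\qquad \|e(s_i)\|\le h_i\qquad(0\le i\le k). \tag{5}$$

This holds for $k=0$. By (5), Lemma 1 applies at each of these nodes. So the corrector succeeds, $h_{k+1}\ge h_k$, and (2) gives

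$$u_{i+1}-u_i=h_i\bigl(\zeta(u_i)+O(h_i)\bigr),\qquad \|F(u_{i+1})\|\le h_i^2\qquad(0\le i\le k). \tag{6}$$

Write $h=h_k$. We estimate $e$ on the whole interval $J=[0,\min(s_{k+1},s_{\max})]$.

*Crude bounds.* By (6), for small $h_*$ the edge $[u_i,u_{i+1}]$ has length between $h_i/2$ and $2h_i$, and direction $c_p'=\zeta(u_i)+O(h)$. For $s\in J\cap[s_i,s_{i+1}]$ we therefore have $\|c_p(s)-u_i\|\le2h$ and, by (5), $\|c(s)-u_i\|\le3h$. Since $c'=\zeta(c)$, it follows that

$$e=O(h),\qquad e'=\zeta(u_i)-\zeta(c)+O(h)=O(h), \tag{7}$$

with one-sided derivatives at the nodes. Since $F'(u_i)\zeta(u_i)=0$, we also have

$$F(c_p(s))=F(u_i)+(s-s_i)F'(u_i)\bigl(\zeta(u_i)+O(h)\bigr)+O(h^2)=O(h^2). \tag{8}$$

*The normal part.* Write $e=ac'+r$, where $a=c'^\top e$ and $r\perp c'$. By Taylor's formula, (7) and (8),

$$F'(c)r=F'(c)e=F(c_p)-F(c)+O(\|e\|^2)=O(h^2).$$

Together with $c'^\top r=0$, this says that $A(c)r=O(h^2)$. Hence $r=O(h^2)$.

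*The tangential part.* Both $c'$ and $c'+e'$ are unit vectors, so $c''^\top c'=0$ and $c'^\top e'=-\frac12\|e'\|^2$. Therefore

$$a'=c''^\top e+c'^\top e'=c''^\top r-\tfrac12\|e'\|^2=O(h^2). \tag{9}$$

The function $a$ is continuous and piecewise $C^1$, and $a(0)=0$. Integrating (9) gives $a=O(h^2)$, and thus

$$\|e(s)\|\le Ch^2\qquad(s\in J). \tag{10}$$

*Closing the induction.* The constant $C$ does not depend on $k$, because (10) was derived from (5), which contains no unspecified constant. Take $h_*\le1/C$. If $s_{k+1}<s_{\max}$, then $\|e(s_{k+1})\|\le Ch_k^2\le h_{k+1}$, and with (6) this gives (5) for $k+1$.

Every edge has length at least $h_0/2$, so eventually $s_{k+1}\ge s_{\max}$. For that $k$, put $N=k+1$. Then (6), (8) and (10) are assertions (i), (ii) and (iii), after enlarging $C$ if necessary. □

The sphere enters this proof only through (2). The same proof therefore applies to any other corrector that succeeds and satisfies (2) under the hypotheses of Lemma 1.

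## 3 Examples

Both examples are computed in closed form. We take $F(x,y)=x^2+y^2-1$ and $c(s)=(\cos s,\sin s)$, with a constant steplength $h$ (that is, $L=1$).

**Example 1** (The order is sharp) Solve (1) exactly. For $u=(1,0)$, $v=(1,h)$ and $w=c(\varphi)$, the sphere equation reads $2(1-\cos\varphi)=h\sin\varphi$. Thus $\varphi=2\arctan(h/2)$, and by symmetry $u_k=c(k\varphi)$ and $s_k=2k\sin(\varphi/2)$. At the midpoint of each edge, $F=-h^2/(4+h^2)$. At the nodes with $s_k\le s_{\max}$,

$$\|c_p(s_k)-c(s_k)\|=2\left|\sin\frac{k\varphi-s_k}{2}\right|=\frac{s_kh^2}{24}+O(h^4).$$

So the exponent 2 in (ii) and (iii) cannot be improved.

**Example 2** (One iteration is necessary) Suppose that a predictor point were accepted without correction whenever $\|F(v)\|\le\varepsilon$. Each such step has length $h$ and increases $\|u\|^2$ by $h^2$, so

$$F(u_k)=kh^2=s_kh .$$

If $h(s_{\max}+h)\le\varepsilon$, every step up to length $s_{\max}$ is of this kind. The residual is then of order $h$, and all three assertions fail.

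## 4 Conclusion

For a regular solution arc of finite length and small steplengths, the convergence theorem for the Euler-sphere method with a suitable corrector follows from one Newton estimate and one induction. The Newton estimate keeps the residual at $O(h^2)$ and the edge directions within $O(h)$ of the tangent. The residual bounds the normal error, and identity (9) bounds the tangential error. The argument uses only two derivatives of $F$, and its constants do not depend on the tolerance or on the number of corrector iterations.

## References

1. Allgower, E.L., Georg, K.: Numerical Continuation Methods: An Introduction. Springer Series in Computational Mathematics, vol. 13. Springer, Berlin (1990)
2. Bartels, S., Deckelnick, K., Schneider, D.: Quasi-optimal error estimate for the approximation of the elastic flow of inextensible curves. arXiv:2504.03404 (2025)
3. Floater, M.S., Rasmussen, A.F., Reif, U.: Extrapolation methods for approximating arc length and surface area. Numer. Algorithms **44**, 235–248 (2007)
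4. Keller, H.B.: Numerical solution of bifurcation and nonlinear eigenvalue problems. In: Rabinowitz, P.H. (ed.) Applications of Bifurcation Theory, pp. 359–384. Academic Press, New York (1977)
5. Musin, O.R.: Finding solutions with the Borsuk–Ulam theorem. arXiv:2610.39092 (2026)
6. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
7. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
8. Yu, Y., Yu, B., Dong, B.: Robust continuation methods for tracing solution curves of parameterized systems. Numer. Algorithms **65**, 825–841 (2014). doi:10.1007/s11075-013-9716-9
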